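# A Critical Depth for the Effect of SGD Noise in Teacher–Student Networks Trained with the Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron trained on the hinge loss copes with the noise of stochastic gradient descent (SGD) by growing its weights. We ask whether a deep network can do the same. We consider bias-free leaky-ReLU networks of fixed size with $D$ hidden layers, trained with batch size one, temperature $T$ and margin $1/\alpha$. The $P$ examples are labelled by a generic teacher of the same architecture, identifiable from its decision boundary. The data density vanishes with a power $\chi\ge0$ at that boundary. Training starts close to the teacher's direction, at a norm for which the relative temperature and margin are small. As $P\to\infty$ we prove the following. *(i)* When many examples are unfitted, the noise changes the squared norm of the weights by $(1+\chi-D)/(2+\chi)$ times the sum of the squared steps. Its effect thus changes sign at depth $1+\chi$. *(ii)* For $D\geq2$, and an initial norm that is not too large, SGD reaches zero loss if $T\ll T_c=\alpha^{(D-1)/(D+1)}P^{-2D/((D+1)(1+\chi))}$. If $D>1+\chi$ and $T\gg T_c$, the noise pins the norm below the value needed to fit the data, and training stalls for a time that is stretched-exponential in the inverse relative temperature. If $2\le D<1+\chi$ and $T$ is well above a second power law of $P$, the growth of the weights amplifies the noise, and the test error rises from $o(1)$ to a positive constant before the data are fitted.

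## 1. Introduction

The hinge loss gives SGD a definite end: training stops once every example is fitted with the required margin. Sclocchi, Geiger and Wyart (2023) used this property to measure how the final weights and the training time depend on the temperature $T$, the output scale $\alpha$ and the number of examples $P$. Their account involves two parameters, which enter separate arguments.

*Density at the boundary:* In a perceptron, noise sustains a component of the weights that carries no information. The informative component must outgrow it before the examples nearest to the boundary can be fitted. If the data density vanishes as the distance to the boundary to the power $\chi$, their argument gives final weights of order $TP^{1/(1+\chi)}$. They propose the same mechanism for deep networks.

*Depth:* With $D$ hidden layers, the gradient grows with the weights. A scaling argument then suggests a maximal temperature proportional to $\alpha^{(D-1)/(D+1)}$ in the feature regime.

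The two arguments are in tension. In a deep network, a larger signal also means larger steps, so growth need not overcome the noise. It is not even clear that the noise makes the weights grow.

### 1.1 This work

We settle this question for a teacher–student network of fixed size, started near the set of rescaled teachers. All layers are trained, and SGD makes repeated passes over a finite training set. Under the assumptions of Section 2, our results are:

- **(i)** A sum rule for the norm of the weights (Theorem 1). Its coefficients depend on $D$ and $\chi$ only. The noise inflates the weights if $D<1+\chi$, and acts as a weight decay if $D>1+\chi$.

- **(ii)** For $D\ge2$ and $D>1+\chi$, a transition in the training time at
$$T_c=\alpha^{\frac{D-1}{D+1}}\,P^{-\frac{2D}{(D+1)(1+\chi)}}.\tag{1}$$
At $T=T_c/\log P$ the data are fitted in polynomially many updates. At $T=T_c\log P$ they are not fitted within $\exp(P^{1/(2+2\chi)-o(1)})$ updates, although the student remains stable and zero-loss weights exist (Theorem 2). For Gaussian inputs, this applies at every depth $D\ge2$.

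- **(iii)** For $2\le D<1+\chi$, an instability caused by the size of the training set. Well above
$$T_h=\alpha^{\frac{D-1}{D+1}}\,P^{-\frac{D-1}{(D+1)(1+\chi)}},\tag{2}$$
the student loses the accuracy it started with before it can fit the data (Theorem 2).

- **(iv)** A class of teachers of arbitrary depth that satisfy our assumptions (Proposition 3).

In this setting, therefore, a deep network does not outgrow the noise as a perceptron does. The depth $1+\chi$ separates two different ways of failing to do so.

### 1.2 Related works

The closest work is that of Sclocchi and Wyart (2024). They analyse the perceptron with a stochastic differential equation, and find a crossover temperature proportional to the margin and independent of $P$. Kühn et al. (2026) obtain a growing signal over a constant noise floor for a one-layer softmax model. On separable data, the perceptron reaches zero loss at every learning rate (Novikoff, 1962). So does a leaky-ReLU network with one trained layer on linearly separable data (Brutzkus et al., 2018). For deep homogeneous networks with exponential-type losses, gradient flow sends the norm to infinity once the data are separated (Lyu and Li, 2020).

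The quadratic charges we use are those of Du et al. (2018). Kunin et al. (2021) and Ziyin et al. (2023, 2024) describe how SGD changes the charges associated with symmetries of the loss. The overall scale of a classifier is not such a symmetry. We obtain its drift by combining a fluctuation–dissipation balance, of the kind introduced by Yaida (2019), with the density of data at the boundary.

Slow motion along a manifold of minima was studied by Blanc et al. (2020) and Li et al. (2022), for smooth losses with a non-degenerate transverse Hessian. Zhang et al. (2026) treat a degenerate convex minimum with noise that persists at the minimizer. Here the loss is not smooth, and the noise vanishes at zero loss. Our control of long times borrows the entropy function of Horn and Jackson (1972), and the dominant-reaction argument of Gopalkrishnan et al. (2014), from the theory of chemical reaction networks.

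## 2. Main results

### 2.1 General setting and notation

The predictor is
$$F(w,x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(z)=\max(z,\sigma_0z),$$
with $0<\sigma_0<1$, $x\in\mathbb R^d$ and scalar output. We do not subtract the output at initialization. Throughout,
$$L=D+1,\qquad \beta=1+\chi,\qquad \kappa=1/\alpha .$$
A teacher $w^*$ defines $F^*=F(w^*,\cdot)$ and the labels $y=\operatorname{sign}F^*(x)$. The $P$ training inputs are independent, with density
$$\rho(x)\propto |F^*(x)|^\chi\exp(-|x|^2/2).$$
For a linear teacher, this is the distribution of Tomasini et al. (2022).

An example is *unfitted* if $yF(w,x)<\kappa$. SGD with batch size one changes the weights only when it draws such an example, and we count these updates only:
$$w_{n+1}=w_n+T\,y\nabla_wF(w_n,x),\tag{3}$$
where $(x,y)$ is uniform among the unfitted training examples. We set $\sigma'(0)=1$. Training ends at the first index $n^*$ at which no example is unfitted.

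**Rescalings.** View the weights $w_e$ as attached to the edges $e$ of the network. Give each node a number $\phi$, equal to zero on the inputs, and set $u_e=\phi_{\mathrm{head}(e)}-\phi_{\mathrm{tail}(e)}$. These vectors $u$ form a linear space $\mathcal U$. We write $u_{\rm out}$ for the value of $\phi$ at the output, which is the sum of $u_e$ along any input–output path. Multiplying each $w_e$ by $\exp(u_e/2)$ multiplies $F$ by $\exp(u_{\rm out}/2)$. Hence
$$\Gamma=\{(w^*_e\exp(u_e/2))_e:\ u\in\mathcal U\}$$
is a cone of perfect classifiers, with coordinate $u$. For $w$ near $\Gamma$, we write $w=\bar w+v$, where $\bar w$ is the nearest point of $\Gamma$, and $h=|v|$.

**Regular teachers.** Let $\Sigma=\{F^*=0\}$. We call the teacher *regular* if the following two conditions hold.

- **(R1)** No weight vanishes, and $F^*$ takes both signs. For every assignment of slopes to the hidden neurons, the output and any single hidden preactivation are linearly independent forms in $x$. Each $\partial_eF(w^*,x)$ is nonzero almost everywhere on $\Sigma$.
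- **(R2)** If $v\cdot\nabla_wF(w^*,x)=0$ almost everywhere on $\Sigma$, then $v$ is tangent to $\Gamma$ at $w^*$.

The first is a non-degeneracy condition. The second says that, to first order, the decision boundary determines the weights up to rescalings.

The architecture, a regular teacher and $\chi\geq0$ are fixed from now on. Limits are taken as $P\to\infty$, with $T$, $\alpha$ and $w_0$ allowed to depend on $P$. Constants $c,C>0$ may depend on the fixed objects and on the compact sets in use, and may change from line to line.

### 2.2 Role of the depth $D$

**Theorem 1.** *Let $D\geq 1$. Suppose that $T\to0$, $\kappa\to0$, $P\kappa^\beta\to\infty$, and that $w_0$ converges to a point of $\Gamma$. Fix $S>0$ and a compact neighbourhood $K\subset\Gamma$ of that point. Then, uniformly over $n\le S/(T(T+\kappa))$ until $\bar w_n$ first leaves $K$,*
$$\|w_n\|^2-\|w_0\|^2=\frac{2(D+1)(1+\chi)}{2+\chi}\,nT\kappa+\frac{1+\chi-D}{2+\chi}\sum_{i<n}\|w_{i+1}-w_i\|^2+o(1)\tag{4}$$
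*in probability. The sum lies between $cnT^2-o(1)$ and $CnT^2+o(1)$.*

The first term is the growth driven by the margin. The second is the effect of the noise, and it dominates when $T\gg\kappa$ and $D\neq1+\chi$.

### 2.3 Role of the size of the training set $P$

Dividing the weights by $r$ turns (3) into the same dynamics with the *relative* temperature and margin
$$\hat T=Tr^{D-1},\qquad \hat\kappa=\kappa r^{-L}.\tag{5}$$
Two norms stand out:
$$r_T=(\kappa/T)^{\frac1{2D}},\qquad r_P=(\kappa P^{1/\beta})^{\frac1L}.$$
At $r_T$, the relative temperature and margin are equal. Their common value is
$$\theta=(T/T_c)^{\frac{D+1}{2D}}\,P^{-1/\beta}.$$
At $r_P$, the relative margin is $P^{-1/\beta}$, the scale of the smallest value of $|F^*|$ in the training set. A large enough multiple of $r_Pw^*$ therefore has zero loss, with probability as close to one as desired. The temperature $T_c$ in (1) is defined by $r_T=r_P$. The temperature $T_h$ in (2) is defined by $\hat T=1$ at $r_P$.

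We assume a warm start:

**(W)** The direction $w_0/\|w_0\|$ converges to a point of $\Gamma$, $\ \kappa\|w_0\|^{-L}\to0$, and $\|w_0\|=O(\min(r_T,r_P))$.

No rate is required in these limits. They imply that $\theta\to0$ and that the initial test error tends to zero.

**Theorem 2.** *Let $D\ge2$ and assume (W).*

1. *If $T/T_c\to0$, then training ends. The quantities $\|w_{n^*}\|/r_P$, $\ r_P/\|w_{n^*}\|$ and $n^*/(P^{2/\beta}T_c/T)$ are bounded in probability.*

2. *If $D>1+\chi$ and $T/T_c\to\infty$, then with probability tending to one,*
$$n^*>\exp(\theta^{-1/2}),\qquad c\,r_T\le\|w_n\|\le C\,r_T\quad\text{for } C\theta^{-2}\le n\le \exp(\theta^{-1/2}).$$
*The test error is $o(1)$ throughout this time.*

3. *If $D<1+\chi$ and $T/T_h\to\infty$, then for every $\varepsilon>0$ there are $c,C>0$ such that, with probability at least $1-\varepsilon-o(1)$, the test error exceeds $c$ at some update $n<\min(n^*,C\theta^{-2})$.*

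**Proposition 3.** *If the hidden widths satisfy $d\ge d_1\ge\dots\ge d_D\ge3$, then Lebesgue-almost every teacher with positive weights is regular.*

## 3. Interpretation of the results

### 3.1 Two degrees of homogeneity

The critical depth has a short explanation. At zero margin, the population loss is homogeneous of degree $D+1$ in the weights. Near $\Gamma$, it is approximately homogeneous of degree $2+\chi$ in the displacement $v$.

Each update adds its squared length to both $\|w\|^2$ and $h^2$. By Euler's identity, the gradient removes from these two quantities amounts in the ratio $(D+1):(2+\chi)$. The distance $h$ stays small, so for $h^2$ what is added and what is removed must balance. The fraction left over in $\|w\|^2$ is $1-(D+1)/(2+\chi)$, as in (4).

The next lemma makes this precise. For an example $(x,y)$, put
$$z=yF(w,x),\qquad g=y\nabla_wF(w,x),\qquad t=|F^*(x)|.$$
Let $u$ be the coordinate of $\bar w$, let $s=\exp(u_{\rm out}/2)$, and let $\ell=h+\kappa$. Denote by $g^\parallel$ the component of $g$ tangent to $\Gamma$ at $\bar w$. Let $q$ be the fraction of unfitted examples, and $\langle\cdot\rangle$ the average over them.

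**Lemma 4.** *Let $K\subset\Gamma$ be compact. There is $c_K>0$ such that, for $\bar w\in K$, $\kappa\ge0$ and $0<\ell\le c_K$, the following hold for the population, with $\xi=\ell$:*

- *(a) $q\asymp\ell^\beta$ and $\langle\exp(|x|^2/8)\rangle\le C$;*
- *(b) $\langle\kappa-g\cdot v\rangle\ge c\ell$;*
- *(c) $\langle\kappa-g\cdot v\rangle=(\beta+1)\langle\kappa-z\rangle+O(\xi\ell)$;*
- *(d) $\langle z-st-g\cdot v\rangle=O(\xi\ell)$;*
- *(e) $\langle|g^\parallel|^2\rangle=O(\xi)$ and $\langle g_e^2\rangle=c_e\exp(u_{\rm out}-u_e)+O(\xi)$. Here $c_e$ depends on the state, but lies in an interval $[1/C_0,C_0]$ independent of $K$.*

*There is also a function $\mathcal E_K(\ell_0)$ of the training set, non-increasing in $\ell_0$, with $\mathbb E\,\mathcal E_K(\ell_0)\le C(P\ell_0^\beta)^{-1/2}$, such that (a)–(e) hold for the training set with $\xi=\ell+\mathcal E_K(\ell_0)$, whenever $\ell\ge\ell_0$ and $\xi\le c_K$.*

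The proof is in Appendix A.

### 3.2 Slow dynamics

Let $p=(w_e^2)_e$. Rescaling gives $\sum_ea_ew_eg_e=a_{\rm out}z$ for every $a\in\mathcal U$. One update therefore changes $a\cdot p$ by exactly
$$\Delta(a\cdot p)=2Ta_{\rm out}z+T^2\sum_ea_eg_e^2.\tag{6}$$
Near $\Gamma$, the function $h^2$ is smooth with gradient $2v$. Its Hessian is twice the normal projection, up to $O(h)$. Thus
$$\Delta h^2=2Tg\cdot v+T^2\big(|g|^2-|g^\parallel|^2\big)+O(T^2h|g|^2+T^3|g|^3).\tag{7}$$
This also holds for steps that leave the neighbourhood of $\Gamma$, since $h$ is 1-Lipschitz.

Lemma 4(c) says that $(\beta+1)\langle z\rangle=\beta\kappa+\langle g\cdot v\rangle+O(\xi\ell)$. The unknown quantity $\langle g\cdot v\rangle$ cancels between (6) and (7), leaving
$$\Big\langle\Delta\Big(a\cdot p-\frac{a_{\rm out}h^2}{\beta+1}\Big)\Big\rangle=-2T\kappa\,\lambda_0(a)-T^2\sum_e\lambda_e(a)\langle g_e^2\rangle+O\big(T(T+\ell)(T+\xi)\big),\tag{8}$$
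where
$$\lambda_0(a)=-\frac{\beta\,a_{\rm out}}{\beta+1},\qquad \lambda_e(a)=\frac{a_{\rm out}}{\beta+1}-a_e .$$

Define the slow time $\tau_n=nT(T+\kappa)$ and the noise fraction $\nu=T/(T+\kappa)$. A *slow path* with parameter $\nu$ is a locally Lipschitz path in $\Gamma$ such that, at almost every time,
$$a\cdot\dot p=-\sum_{i}J_i\,\lambda_i(a)\qquad\text{for all }a\in\mathcal U.\tag{9}$$
The index $i$ runs over $0$ and the edges. The rates are
$$J_0=2(1-\nu),\qquad J_e=\nu\,c_e(\tau)\exp(u_{\rm out}-u_e),$$
with arbitrary measurable coefficients $c_e(\tau)\in[1/C_0,C_0]$. Leaving these coefficients free spares us from finding the stationary law of $v$.

**Lemma 5.** *Fix a compact $K\subset\Gamma$ and $S>0$. Follow SGD until $\bar w_n\notin K$ or $\tau_n\ge S$. If $T+\kappa+h_0+\mathcal E_K(\kappa)$ is small enough, there is an event of probability at least $1-\exp(-2T^{-1/2})$, given the training set, on which we call the run good. Good runs have the following properties.*

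- *(a) $h_n\le h_0+C(\kappa+T^{1/6})$, and the term $h_0$ can be dropped once $\tau_n\ge h_0^2$.*
- *(b) Any sequence of good runs with $T+\kappa+h_0+\mathcal E_K(\kappa)\to0$ has a subsequence that converges uniformly to a slow path. Its parameter is the limit of $T/(T+\kappa)$.*

Appendix B proves this lemma and Theorem 1.

### 3.3 Confinement and growth

The estimates above are not uniform on $\Gamma$. To reach long times, we must show that no neuron or layer becomes arbitrarily unbalanced. Write $\hat u$ for the coordinate of $w/\|w\|$.

**Lemma 6.** *In each case below there is a radius $R$ with the following property. For every compact $K\subset\Gamma$, there are a compact $K'\subset\Gamma$ and a time $S$ such that the conclusion holds for all slow paths starting in $K$.*

- *(a) Let $D>\beta$ and $\nu=1/2$. The path stays in $K'$, and it visits $\{|u|\le R\}$ in every time interval of length $S$.*
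- *(b) Let $D<\beta$, $\nu\ge\nu_0>0$ and $\|w(0)\|=1$. The path reaches $\{\|w\|\ge3,\ |\hat u|\le R\}$ by time $S$, without leaving $K'$. Here $R$, $K'$ and $S$ may depend on $\nu_0$.*
- *(c) Let $\nu=0$ and $\|w(0)\|=1$. The conclusion of (b) holds at every depth.*

The proof is in Appendix C.

The three cases describe the phases of training. By (5), $\hat T/\hat\kappa=(r/r_T)^{2D}$, so the margin dominates at small norms and the weights grow as in (c). If $r_P\ll r_T$, training ends during this phase. Otherwise the norm reaches $r_T$. A network with $D>1+\chi$ is then held there, as in (a). A network with $D<1+\chi$ keeps growing, as in (b), and its relative temperature $Tr^{D-1}$ grows with it. Appendix D turns this outline into a proof of Theorem 2.

## 4. Conclusions

For an identifiable teacher and a warm start, the effect of SGD noise on the norm is set by comparing two exponents: the depth, and the power with which the data density vanishes at the boundary. When $D>1+\chi$, this gives a critical temperature that decays as a power of $P$. Above it, the noise prevents the data from being fitted for a very long time, without destabilizing the student.

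Our limit keeps the number of parameters fixed as $P$ grows. The image experiments of Sclocchi et al. (2023) are overparametrized, and there the weights grow with $T$ at depths five and nine. Our theorems make no prediction for that regime. They do show that this growth does not follow from the density at the boundary alone.

Several cases remain open. We do not treat random initialization, the critical depth $D=1+\chi$ above $T_c$, or the end of training for $T_c\lesssim T\lesssim T_h$ when $D<1+\chi$. Theorem 2(3) shows a loss of accuracy, but it does not show that the weights diverge afterwards.

## A. Statistics of the unfitted examples

We prove Lemma 4.

**Localization.** Let $B_\ell=\{x:t\le\ell(1+|x|)\}$. Let $N_\ell$ be the set where some hidden preactivation of the teacher has modulus at most $\ell(1+|x|)$. On each linear region of the teacher, (R1) shows that these sets are a slab and a union of slabs transverse to it. Integrating region by region gives
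$$\int_{B_\ell}\exp(|x|^2/4)\,\rho\le C\ell^\beta,\qquad\int_{B_\ell\cap N_\ell}\exp(|x|^2/4)\,\rho\le C\ell^{\beta+1}.\tag{10}$$
We have $|g|\le C|x|$ and $|z-st|\le Ch|x|$. Hence every unfitted example lies in $B_{C\ell}$.

On a region where $F^*(x)=f\cdot x$, let $x_0$ be the orthogonal projection of $x$ on $f^\perp$. Take $x\in B_{C\ell}\setminus N_{C'\ell}$, with $C'$ large. Then $x_0$ lies in the same region as $x$, and the student has the teacher's activation pattern at $x$. With $g_0=y\nabla_wF(\bar w,x_0)$, it follows that
$$g=g_0+O(\ell(1+|x|)),\qquad z=st+g_0\cdot v+O(\ell^2(1+|x|)).\tag{11}$$

**Population averages.** In the coordinates $(x_0,y,t)$, the data have law
$$t^\chi\exp(-t^2/2|f|^2)\,dt\,d\mu(x_0).$$
Here $\mu$ is the measure on $\Sigma$ with density proportional to $|f|^{-1}\exp(-|x_0|^2/2)$. It is the same for both labels.

Put $\zeta=\kappa-g_0\cdot v$. We make three replacements: we use (11) everywhere, we replace the condition $z<\kappa$ by $st<\zeta$, and we drop the factor $\exp(-t^2/2|f|^2)$. By (10) and (11), these change the integral of a quantity of order $\ell^k$, with polynomial growth in $x$, by $O(\ell^{k+\beta+1})$. For $\zeta>0$,
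$$\int_0^{\zeta/s}t^\chi dt=\frac{\zeta^\beta}{\beta s^\beta},\qquad \int_0^{\zeta/s}(\zeta-st)\,t^\chi dt=\frac{\zeta}{\beta+1}\cdot\frac{\zeta^\beta}{\beta s^\beta}.\tag{12}$$
Define $I(\varphi)=\sum_{y=\pm1}\int\varphi\,\zeta_+^\beta\,d\mu$. Rescaling gives
$$\partial_eF(\bar w,x)=\exp\big((u_{\rm out}-u_e)/2\big)\,\partial_eF(w^*,x),\tag{13}$$
so (R2) holds at every point of $\Gamma$. Since
$$\max_y\zeta=\kappa+|v\cdot\nabla_wF(\bar w,x_0)|,$$
homogeneity and compactness give $I(1)\asymp\ell^\beta$ and $I(\zeta)\asymp\ell^{\beta+1}$. By (12),
$$q=\frac{I(1)}{\beta s^\beta}+O(\ell^{\beta+1}),\qquad\langle\kappa-g\cdot v\rangle=\frac{I(\zeta)}{I(1)}+O(\ell^2),\qquad\langle\kappa-z\rangle=\frac{I(\zeta)}{(\beta+1)I(1)}+O(\ell^2).$$
Together with (10) and (11), this proves (a)–(d).

The vector $g_0$ is normal to $\Gamma$, because $F(\cdot,x_0)$ vanishes on $\Gamma$. This gives the first part of (e). By (13), the second part holds with
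$$c_e=I\big((\partial_eF(w^*,\cdot))^2\big)/I(1).$$
The function $\zeta$ belongs to the closed finite-dimensional cone of functions $\kappa-y\,v'\cdot\nabla_wF(w^*,x_0)$ with $\kappa\ge0$, which does not depend on $\bar w$. On the nonzero elements of this cone, $c_e$ is continuous, scale invariant and, by (R1), positive. This gives $C_0$.

**Training set.** All the averages above are determined by the integrals of $\varphi\,\mathbf 1\{z<\kappa\}$, where $\varphi$ is one of
$$1,\quad \exp(|x|^2/8),\quad z/\ell,\quad t/\ell,\quad g\cdot v/\ell,\quad g_eg_{e'}.$$
Let $\mathcal E_K(\ell_0)$ be the supremum of $\ell^{-\beta}$ times the difference between the empirical and population integrals. The supremum is over these $\varphi$, and over all $(\bar w,v,\kappa)$ with $\bar w\in K$ and $\ell_0\le\ell\le c_K$.

Apart from the fixed factor $\exp(|x|^2/8)$, these functions are jointly semialgebraic in $x$ and the parameters. They therefore form VC-subgraph classes (Stengle and Yukich, 1989; van der Vaart and Wellner, 1996, Lemma 2.6.18). For such a class with envelope $H$, the expected supremum of the difference between empirical and population means is at most $CP^{-1/2}\|H\|_{L^2}$ (ibid., Theorems 2.6.7 and 2.14.1).

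For $\ell\in[\ell_1,2\ell_1]$, we can take $H=C\exp(|x|^2/8)\mathbf 1_{B_{C\ell_1}}$. By (10), $\|H\|_{L^2}\le C\ell_1^{\beta/2}$. This range thus contributes at most $C(P\ell_1^\beta)^{-1/2}$ to $\mathbb E\,\mathcal E_K$. Summing over $\ell_1=2^j\ell_0$ gives the stated bound. Taking ratios of integrals gives (a)–(e) for the training set. ∎

## B. Convergence to the slow dynamics

We prove Lemma 5 and Theorem 1. We also stop the run if $h_n$ exceeds a small fixed constant. Part (a) will show that this does not happen on good runs.

**Fluctuations.** Put $\omega=T+\kappa+h$. Let $X$ be any of
$$\Delta h^2,\quad Tz,\quad Tst,\quad Tg\cdot v,\quad T^2g_e^2 .$$
Each is bounded in modulus by $CT\omega(1+|x|^2)$. For small $\omega$, Lemma 4(a) therefore gives
$$\big\langle\exp\big(\pm(X-\langle X\rangle)/T\big)\big\rangle\le\exp(C\omega^2).$$
Apply the maximal inequality for nonnegative supermartingales from each of the $O(T^{-2})$ possible starting indices. Outside an event of probability $CT^{-2}\exp(-T^{-2/3})\le\exp(-2T^{-1/2})$, we obtain
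$$\Big|\sum_{i=m}^{n-1}(X_i-\langle X_i\rangle)\Big|\le T^{1/3}+CT\sum_{i=m}^{n-1}\omega_i^2\tag{14}$$
for all these $X$ and all $m<n$ up to the stopping time. This event defines the good runs. Taking $X=T^2g_e^2$ and $n=m+1$ shows that single steps are uniformly small.

**Distance to $\Gamma$.** By (7) and Lemma 4(b), $\langle\Delta h^2\rangle\le CT(T+\kappa)-cTh$. With (14), this gives
$$h_n^2-h_m^2\le T^{1/3}+T\sum_{i=m}^{n-1}\big(C(T+\kappa)-c\,h_i\big).\tag{15}$$
Suppose that some $m<n$ has $h_m\le(C+1)(T+\kappa)/c$. Taking the last such $m$ gives $h_n^2\le T^{1/3}+C'(T+\kappa)^2$. If there is no such $m$, then $h_n^2\le h_0^2+T^{1/3}-\tau_n$. This proves (a). Inequality (15) with $m=0$ also shows that
$$T\sum_{i<n}\omega_i=O(1).\tag{16}$$

**Limits.** Consider a sequence as in (b). By (a), $\max_i\omega_i\to0$. By (16), the errors in (8) and (14) then sum to $o(1)$. Hence, for each $a\in\mathcal U$,
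$$a\cdot(p_n-p_0)=-2nT\kappa\,\lambda_0(a)-T^2\sum_{i<n}\sum_e\lambda_e(a)\langle g_{i,e}^2\rangle+o(1).\tag{17}$$
By (14), this also holds with $g_{i,e}^2$ in place of its average.

For $a=\mathbf 1$, the vector with all entries equal to one, we have $a_{\rm out}=L$, and (17) is (4). The bounds on the sum in (4) follow from Lemma 4(e). Since $\mathcal E_K(\kappa)\to0$ in probability when $P\kappa^\beta\to\infty$, this proves Theorem 1.

To pass from the charges to the weights, let $\Pi$ be the orthogonal projection on $\mathcal U$, and put $b=\Pi p$. The map $w\mapsto b$ is a diffeomorphism from $\Gamma$ onto the open convex cone of projections of positive vectors (Birch, 1963). Indeed, for a positive vector $p'$, the function
$$u\mapsto\sum_e\big((w_e^*)^2\exp(u_e)-p'_eu_e\big)$$
is coercive on $\mathcal U$ and has a positive definite Hessian. Its unique critical point is the preimage of $\Pi p'$.

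By (17), the paths $b$ are uniformly Lipschitz in slow time, up to $o(1)$. We extract a uniformly convergent subsequence along which the coefficients $c_e$ of Lemma 4(e) converge weakly. The limit satisfies (9), which proves (b). ∎

## C. Behaviour of the slow paths

We prove Lemma 6.

**Case (c).** Let $b^\circ\in\mathcal U$ be defined by $a\cdot b^\circ=a_{\rm out}$ for all $a\in\mathcal U$. For $\nu=0$, equation (9) gives
$$b(\tau)=b(0)+\tfrac{2\beta}{\beta+1}\,\tau\,b^\circ .$$
We have $b^\circ=\Pi p'$, where $p'_e>0$ is the fraction of input–output paths that pass through $e$. Thus $b^\circ$ lies in the open convex cone of Appendix B, and so does the whole ray. By homogeneity, $\|w\|\to\infty$, $s\to\infty$, and $w/\|w\|$ converges to a point of $\Gamma$ that does not depend on $b(0)$. These limits are uniform over $K$, which proves (c).

The other two cases use two preliminary facts. Write $J=\sum_iJ_i$ and $p_e^*=(w_e^*)^2$.

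**A speed bound.** *Every slow path satisfies $|\dot p_e|\le2J$.*

We have $\dot p_e=p_e\dot u_e$, and $\dot u_e$ is the difference of $\dot\phi$ across $e$. If $\dot u_e\ne0$, choose a level strictly between these two values of $\dot\phi$. Let $a\in\mathcal U$ consist of the differences, across edges, of the indicator that $\dot\phi$ exceeds this level. Then $|a_e|=1$, $|\lambda_i(a)|\le2$, and $a_{e'}\dot p_{e'}\ge0$ for every edge $e'$. Hence $|\dot p_e|\le a\cdot\dot p\le2J$ by (9).

**A confinement criterion.** Define
$$V(p)=\sum_e\big(p_e\log(p_e/p^*_e)-p_e+p_e^*\big),$$
so that $\dot V=u\cdot\dot p$. This function is nonnegative, continuous and proper on the closed orthant.

*Suppose that a locally Lipschitz path satisfies $\dot V\le-c|u||\dot p|$ whenever $|u|\ge R$. Then $|u|$ is bounded by a constant depending only on $c$, $R$ and a bound on $|u(0)|$.*

If not, there are such paths that start on a fixed sphere $|u|=R_1\ge R$, stay outside it, and end at arbitrarily large $|u|$. Since $V$ decreases along them, they are bounded in $p$ and have bounded length. Parametrized by arc length, a subsequence converges uniformly to a path that reaches the boundary of the orthant. Let $p^\dagger$ be its first boundary point. For each earlier point $p$ of this path, the hypothesis gives in the limit
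$$V(p)-V(p^\dagger)\ge c\,(\inf|u|)\,|p-p^\dagger|,$$
where the infimum is over the part of the path between $p$ and $p^\dagger$. This infimum tends to infinity as $p$ approaches $p^\dagger$ along the path.

On the other hand, $V(p)-V(p^\dagger)\le C|p-p^\dagger|$ near $p^\dagger$. Indeed, each summand of $V$ is locally Lipschitz away from zero and decreasing near zero. This is a contradiction.

**Case (a).** We first show that $\max_i\lambda_i(u)\ge c|u|$ on $\mathcal U$. Suppose that $\lambda_i(u)\le0$ for all $i$. Then $u_{\rm out}\ge0$, and $u_e\ge u_{\rm out}/(\beta+1)$ for every edge. Summing along a path gives $u_{\rm out}\ge Lu_{\rm out}/(\beta+1)$. Since $L>\beta+1$, we get $u_{\rm out}=0$, and then $u=0$. The claim follows by homogeneity and compactness.

Because $\lambda_e(u)-\lambda_0(u)=u_{\rm out}-u_e$, the rates $J_i$ are proportional to $\exp(\lambda_i(u))$, up to factors bounded above and below. The function $\lambda\mapsto\lambda\exp(-\lambda)$ is bounded on $[0,\infty)$. The $J$-weighted mean of the $\lambda_i(u)$ is therefore at least $\max_i\lambda_i(u)-C$. Taking $a=u$ in (9) gives
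$$\dot V\le-(c|u|-C)\,J .$$
For $R$ large, the speed bound and the criterion confine the path to a compact set. Outside $\{|u|\le R\}$, the function $V$ decreases at a rate bounded below, since $J\ge J_0=1$. The path therefore returns to this set in bounded time.

**Case (b).** Put $r=\|w\|$ and $\hat p=p/r^2$. Since $L<\beta+1$, every $\lambda_i(\mathbf 1)$ is negative. Hence $dr^2/d\tau\asymp J$, and $r\ge1$.

The rates $J_i$ are proportional to $\hat c_i\exp(\lambda_i(\hat u))$, where $\hat c_e=\nu c_e\asymp1$ and $\hat c_0=2(1-\nu)r^{-2D}\le2$. Their weighted mean of $\lambda_i(\hat u)$ is thus at least $\max_e\lambda_e(\hat u)-C$.

Since $\hat p_e\le1$, we have $\hat u_e\le C$ for all $e$. Also $\hat u_{\rm out}\ge L\min_e\hat u_e$. Therefore
$$\max_e\lambda_e(\hat u)\ge\Big(1-\frac L{\beta+1}\Big)\big(-\min_e\hat u_e\big)\ge c|\hat u|-C .$$
The quantity $\hat u\cdot\hat p$ is bounded on the simplex, so
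$$\frac{d}{d\tau}V(\hat p)=\frac{\hat u\cdot\dot p-(\hat u\cdot\hat p)\,dr^2/d\tau}{r^2}\le-(c|\hat u|-C)\frac{J}{r^2},\qquad\Big|\frac{d\hat p}{d\tau}\Big|\le C\frac J{r^2}.$$
For $R$ large, the criterion applied to $\hat p$ bounds $|\hat u|$. While $|\hat u|\ge R$, the bounded quantity $V(\hat p)$ decreases at least in proportion to the increase of $\log r$. Hence $|\hat u|\le R$ at some point with $3\le r\le C$. This point is reached in bounded time, because $J\ge c$ when $\hat u$ is bounded and $r\ge1$. ∎

## D. Proof of Theorem 2

### D.1 Stages

We cut the run into stages, and rescale the weights by (5) at the start of each.

- A *growth stage* starts at norm one. It ends at the first update with $\|w\|\ge2$ and $|\hat u|\le R+1$.
- A *holding stage* has $\hat T=\hat\kappa$. It ends at the first update with $\tau_n\ge1$ and $|u|\le R+1$.

The coordinates $u$ and $\hat u$ refer to $\bar w$. Holding stages correspond to case (a) of Lemma 6, and growth stages to case (b) or (c).

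**Claim.** *In each case, and for each compact set $K$ of starting points, there are $\delta>0$, $S$ and a compact $K'$ with the following property. Suppose that $\hat T$, $\hat\kappa$, $h_0$ and $\mathcal E_{K'}(\hat\kappa)$ are at most $\delta$. In case (c), suppose also that $\hat T/\hat\kappa\le\delta$. Then a good run completes the stage inside $K'$, in a slow time between $c$ and $S$. It ends with $h\le C(\hat\kappa+\hat T^{1/6})$, and the loss is positive throughout.*

To see this, take for $K'$ a compact neighbourhood of the set in Lemma 6, and enlarge the time $S$ of that lemma. A sequence of good runs failing to complete the stage, with $\delta\to0$, would by Lemma 5(b) have a limit contradicting Lemma 6. The lower bound on the duration follows in the same way, because slow paths have bounded speed in $K'$. The bound on $h$ is Lemma 5(a). The loss is positive by Lemma 4(a).

We always choose $K$ to contain the rescaled endpoints of stages, so that stages can be chained. A growth stage multiplies the norm by a factor between $2$ and $C$. Since $D\ge2$, it at least doubles $\hat T$.

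### D.2 Growth driven by the margin

Fix $\varepsilon>0$, and take $\delta$ and $K'$ from case (c). Choose $M$ so that
$$\mathcal E_{K'}\big((M/P)^{1/\beta}\big)\le\delta$$
with probability at least $1-\varepsilon$. Run growth stages as long as
$$\hat T/\hat\kappa=(r/r_T)^{2D}\le\delta,\qquad P\hat\kappa^\beta=(r_P/r)^{L\beta}\ge M,$$
where $r$ is the current norm in the original units.

By (W), the quantities $\hat\kappa$, $\hat T$ and $h$ are uniformly $o(1)$ during this phase. The values of $\hat T$ increase geometrically, so the failure probabilities in Lemma 5 sum to $o(1)$. The phase ends at a norm $r\asymp\min(r_T,r_P)$, and it may be empty if $\|w_0\|$ is already of this order. A stage uses $O(1/(\hat T\hat\kappa))=O(r^2/(T\kappa))$ updates, so the whole phase uses
$$O\big(\min(r_T,r_P)^2/(T\kappa)\big)=O\big(\min(\theta^{-2},\,P^{2/\beta}T_c/T)\big)\tag{18}$$
updates.

In parts 2 and 3 of the theorem, we have $r_T=o(r_P)$. Then $P\hat\kappa^\beta\to\infty$ uniformly during this phase. The condition on $\mathcal E_{K'}$ holds with probability tending to one, and the constants do not depend on $\varepsilon$.

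### D.3 Stalling (part 2)

Rescale by $r_T$. Then $\hat T=\hat\kappa=\theta$, the point $\bar w$ lies in a fixed compact set, and $P\theta^\beta\to\infty$. Run holding stages. Each contains at least one update, and each fails with conditional probability at most $\exp(-2\theta^{-1/2})$. With probability tending to one, the first $\lceil\exp(\theta^{-1/2})\rceil$ stages all succeed.

During these stages the loss is positive, $\bar w$ stays in $K'$, and $h=o(1)$. The norm in the original units is therefore of order $r_T$. The test error is $O(h^\beta)$, by Lemma 4(a) for the population with $\kappa=0$. Together with (18), this proves part 2.

### D.4 Loss of accuracy (part 3)

After the first phase, $\hat T/\hat\kappa>\delta$, and this ratio increases from one growth stage to the next. We can thus use case (b), with $\nu_0=\delta/(1+\delta)$. Fix a small constant $T_1>0$. Run growth stages up to and including the first one that starts with $\hat T\ge T_1$.

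All these stages have $\hat T\le CT_1\le1$. Since $T/T_h\to\infty$, this implies $r=o(r_P)$, and so $P\hat\kappa^\beta\to\infty$ uniformly. For $T_1$ small, the hypotheses of the Claim hold with probability tending to one, and the failure probabilities sum to at most $\varepsilon$. A stage takes $O(\hat T^{-2})$ updates, so the total is $O(\theta^{-2})$.

In the last stage, (7) and Lemma 4(e) give
$$\langle\Delta h^2\rangle\ge c\hat T^2-C\hat Th .$$
Suppose that $h\le c'\hat T$ throughout this stage, where $c'$ is small. Since $\hat\kappa=o(1)$ and the slow duration is bounded below, (14) would give $h^2\ge c''-\hat T^{1/3}$ at its end. This contradicts Lemma 5(a) when $T_1$ is small.

Some iterate therefore has $h>c'T_1$. By Lemma 4(a) for the population with $\kappa=0$, its test error is at least a constant times $T_1^\beta$. This proves part 3.

### D.5 The end of training (part 1)

After the first phase, rescale to norm one and drop the hats. Now $\kappa\asymp P^{-1/\beta}$, $T/\kappa\to0$, $h_0\to0$, and $\bar w_0$ lies in a fixed compact set. Constants may depend on $\varepsilon$. We show that the loss vanishes within a bounded slow time and inside a compact set. With (18), this proves part 1.

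We have $\Pr(t\le t_0)\le Ct_0^\beta$. So, with probability at least $1-\varepsilon$, every training example satisfies $t\ge c_1\kappa$. By Appendix C, we can choose $\psi_1>1$ such that $s\ge3/c_1$ at $b(\bar w_0)+\psi b^\circ$ for all $\psi\ge\psi_1-1$ and all admissible $\bar w_0$. Let $K\subset\Gamma$ be a compact neighbourhood of the segments $0\le\psi\le\psi_1$.

**Estimates with few unfitted examples.** With probability at least $1-2\varepsilon-o(1)$, all states near $K$ with positive loss satisfy
$$\langle\exp(|x|^2/8)\rangle\le C,\qquad\langle g\cdot v\rangle\le C\kappa-ch,\qquad\langle z-st-g\cdot v\rangle=O\big(\ell(\ell+o(1))\big).\tag{19}$$

For $\ell\ge M'P^{-1/\beta}$ with $M'$ large, the first two bounds follow from Lemma 4. For smaller $\ell$, the unfitted examples lie in $B_{CM'P^{-1/\beta}}$. By (10) and Markov's inequality, the training examples in this set have bounded norm with probability at least $1-\varepsilon$. Since $h=O(\kappa)$ in this range, both bounds follow.

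For $\ell\ge P^{-1/\beta}\log P$, the third bound follows from Lemma 4. For smaller $\ell$, (10) shows that with probability tending to one no training example lies in $B_{C\ell}\cap N_{C'\ell}$. Then (11) holds for every unfitted example, and gives the bound.

The first two bounds in (19) are all that was needed for (14)–(16). On good runs, we therefore still have $h_n=o(1)$ up to any fixed slow time $S$, until $\bar w_n$ leaves $K$ or training ends.

**Motion along a ray.** Because $T/\kappa\to0$, we have $T^2\sum_i|g_i|^2=o(1)$. Summing $\Delta h^2=2Tg\cdot v+O(T^2|g|^2)$ then gives $T\sum_ig_i\cdot v_i=o(1)$. Put $\psi_n=2T\sum_{i<n}z_i$. By (6), (14) and (19),
$$b_n=b_0+\psi_nb^\circ+o(1),\qquad\psi_n=2T\sum_{i<n}s_it_i+o(1).$$
Every update has $t_i\ge c_1\kappa$ and $z_i<\kappa$. Hence, for $m<n$,
$$2c_1T\kappa\sum_{i=m}^{n-1}s_i-o(1)\ \le\ \psi_n-\psi_m\ \le\ 2T\kappa(n-m).\tag{20}$$

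Choose $S$ with $2c_1S\min_Ks>\psi_1+1$, and suppose that training does not end before slow time $S$ inside $K$. The lower bound in (20) shows that $\psi_n\ge-o(1)$. The run therefore stays in $K$ until $\psi$ reaches $\psi_1$, and this happens before slow time $S$.

Let $n$ be the first index with $\psi_n\ge\psi_1$, and let $m$ be the last earlier index with $\psi_m\le\psi_1-1$. Between them, $s_i\ge2/c_1$. The two bounds in (20) then give
$$\psi_n-\psi_m\ge2(\psi_n-\psi_m)-o(1).$$
This is impossible, since $\psi_n-\psi_m\ge1$. Training thus ends inside $K$, after $O(1/(T\kappa))$ further updates. ∎

## E. Existence of regular teachers

We prove Proposition 3. The idea of recovering weights from the kinks of a network appears in Phuong and Lampert (2020) and Rolnick and Kording (2020). Here only the decision boundary is available.

**Condition (R1).** For almost every teacher, each $W_k$ has full row rank. Moreover, for every assignment of slopes, the output and any two distinct hidden preactivations are linearly independent. This is a polynomial condition, so it suffices to exhibit one choice of weights that satisfies it. Put nonzero weights only on three vertex-disjoint paths, leading from three inputs to the three nodes. Such paths exist because all widths are at least three.

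With positive weights, $F^*$ takes both signs. Each $\partial_eF$ is a positive factor times the activation at the tail of $e$, and this activation is nonzero almost everywhere on $\Sigma$. Thus (R1) holds.

**Condition (R2).** Suppose that $v\cdot\nabla_wF=0$ almost everywhere on $\Sigma$. By piecewise linearity, this holds at every point of $\Sigma$ away from the kinks. We remove the layers of $v$ one at a time, by subtracting vectors tangent to $\Gamma$.

Assume that $v$ vanishes on the layers before a hidden layer $k$. Let $x'$ be the input of layer $k$, and write $F^*=\Psi(z)$ with $z=W_kx'$. The map $x\mapsto x'$ is onto. In suitable bi-Lipschitz coordinates, $x\mapsto z$ is a linear projection. Fix a neuron $j$ of this layer, with row $v_j$ in $v$, and put
$$Y=\{z:\ z_j=0,\ \Psi(z)=0\}.$$
The function $\Psi$ increases in each coordinate, with slopes between two positive constants. So $Y$ is a Lipschitz graph over $\mathbb R^{d_k-2}$, and its preimage $Z$ in input space is a Lipschitz manifold of dimension $d-2$.

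The points of $Z$ at which a second hidden preactivation vanishes lie in finitely many subspaces of dimension $d-3$. The remaining points are dense in $Z$. Near each of them, $\Sigma$ meets both sides of the kink $z_j=0$. Across this kink, $v\cdot\nabla_wF$ jumps by a positive multiple of $v_j\cdot x'$. Hence $v_j\cdot x'=0$ at these points, and by continuity on all of $Z$.

The set $Y$ spans the hyperplane $\{z_j=0\}$. Otherwise, being a graph over $\mathbb R^{d_k-2}$, it would be a linear subspace, and would contain a pair $\pm z$ with $z\ne0$. But $\Psi=\Phi\circ\sigma$, where $\Phi$ is convex, positively homogeneous and strictly increasing. Consequently
$$\Psi(z)+\Psi(-z)\ge\Phi\big(\sigma(z)+\sigma(-z)\big)=\Phi\big((1-\sigma_0)(|z_i|)_i\big)>0,$$
which rules out such a pair.

It follows that $v_j\cdot x'=0$ whenever $(W_kx')_j=0$. Thus $v_j$ is proportional to the $j$-th row of $W_k$. Subtracting an infinitesimal rescaling of neuron $j$ removes $v_j$, and otherwise changes only layer $k+1$.

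After all hidden layers have been treated, the last layer of $v$ vanishes on the kernel of $W_L$. It is therefore proportional to $W_L$, which is again a direction tangent to $\Gamma$. ∎
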